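# Universality of Capacity in the Relay Position for Gaussian Multicast Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decode-forward rate of a real Gaussian multicast relay channel is known to be quasi-concave in the relay position. The capacity is shown to have no comparable structure when the number of destinations, their positions, and the fading gains may be chosen freely. Normalized to lie between the direct-transmission and cut-set rates, it can uniformly approximate any continuous $[0,1]$-valued function on a compact set of relay positions. If the relay is confined to a compact part of a hyperplane, then the capacity itself can uniformly approximate any continuous function with values in a fixed interval of rates. Furthermore, for each $N\ge2$ there are $N$ destinations for which relaying closes almost none of the gap to the cut-set rate, although it closes almost all of it for any $N-1$ of them. In particular, the quantize-forward expression obtained by optimizing the quantizer for each destination separately can exceed the capacity. All examples have a weak source-relay link.

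## I. Introduction

In a multicast relay channel (MRC), one relay helps a source deliver a common message to several destinations. Thakur and Kramer [1] proved that the decode-forward (DF) rate of a real Gaussian MRC is quasi-concave in the relay position, for every arrangement of the nodes and all fading gains. They proved the same for the cut-set (CS) rate with a fixed correlation coefficient. We ask which shapes the *capacity* can take as a function of the relay position. In the same model, and up to an affine change of the rate scale, it can approximate every continuous shape.

Earlier work on relay placement optimizes bounds on the capacity (e.g., [1], [3], [4]), mostly those of Cover and El Gamal [2]. Strategies for relaying to several destinations appear in, e.g., [5], [6]. Gaussian converses that improve on the CS rate were found in [7], [8], and strengthened by El Gamal, Gohari, and Nair [9]. These converses treat one destination. That would suffice in a noiseless network, where the multicast capacity is the least of the unicast capacities [10]. We show that for Gaussian MRCs even the exact capacities of all proper subsets of the destinations can overstate the gain from relaying by an arbitrarily large factor.

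Our converse couples all destinations. A destination that does not need the relay is still disturbed by the noise that the relay forwards. This limits the information that the relay can place in a certain range of signal levels, and many destinations together can block all levels. Measuring disturbance by mutual information or estimation error is due to [12], [13]. We also use side information as in [14] and signal levels as in [15]. Our single-destination estimate, Lemma 2, adapts [9].

Section II gives the model and the rates. Section III determines the limiting relaying gain of a family of MRCs and shows that no bounded number of destinations determines the capacity. Section IV proves the results on the relay position, and Section V concludes. The Appendix contains the proofs of two lemmas.

## II. Model and Information Rates

### A. Model

We use the real Gaussian MRC of [1], with the powers absorbed into the gains:
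$$
Y_r=\sqrt A\,X+Z_r,\qquad Y_j=\sqrt{S_j}\,X+\sqrt{B_j}\,X_r+Z_j,\qquad j=1,\dots,N .
$$
The signal-to-noise ratios (SNRs) are $A=\mathsf{SNR}_{s,r}>0$, $S_j=\mathsf{SNR}_{s,j}$, and $B_j=\mathsf{SNR}_{r,j}$. The noises are independent and standard Gaussian. Bold capitals denote blocks of length $n$. Logarithms are natural, and $\mathsf C(x)=\frac12\log(1+x)$.

A *strategy* consists of a block length $n$, a message $W$ uniform on a finite set, an encoder $\mathbf X(W)$, and relay functions $X_{r,k}(Y_r^{k-1})$, with $\mathrm E\|\mathbf X\|^2\le n$ and $\mathrm E\|\mathbf X_r\|^2\le n$. The capacity $C$ is the supremum of the rates at which every destination can recover $W$ reliably. We have
$$
C=\sup_{\text{strategies}}\ \min_j\ \tfrac1n I(\mathbf X;\mathbf Y_j). \tag{1}
$$
The upper bound in (1) is Fano's inequality. For the lower bound, regard a strategy as a memoryless channel with input $W$ and $N$ receivers, and use a random outer code of uniform composition.

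### B. Information Rates

The direct-transmission (DT) and CS rates are $R_{DT}=\min_j\mathsf C(S_j)$ and
$$
R_{CS}=\max_{0\le\rho\le1}\min_j\min\Big(\mathsf C\big(S_j+B_j+2\rho\sqrt{S_jB_j}\big),\ \mathsf C\big((1-\rho^2)(S_j+A)\big)\Big).
$$
Replacing $S_j+A$ by $A$ gives $R_{DF}$, and $\max(R_{DT},R_{DF})\le C\le R_{CS}$. The quantize-forward (QF) expression of [1, Sec. II-C] is
$$
\widetilde R_{QF}=\min_j\mathsf C\Big(S_j+\frac{AB_j}{S_j+B_j+A+1}\Big). \tag{2}
$$
Each of these four rates equals its value for some set of at most two destinations. For $R_{CS}$, for example, the smallest $S_j$ fixes the largest $\rho$ permitted at a given rate, and the remaining constraints can then be checked one at a time.

Let $S=\min_jS_j$ and define the *normalized gain* $\Gamma\in[0,1]$ by
$$
\Delta=\mathsf C(S+A)-\mathsf C(S),\qquad \Gamma=\frac{C-\mathsf C(S)}{\Delta}.
$$
All our examples satisfy $S_j+B_j\ge S+A$ for every $j$. Then $\rho=0$ is optimal for $R_{CS}$ and
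$$
R_{DT}=\mathsf C(S),\qquad R_{CS}=\mathsf C(S+A).
$$
Thus $\Gamma$ is the fraction of the gap between $R_{DT}$ and $R_{CS}$ that relaying can close.

## III. Capacity as a Function of the SNRs

### A. Upper Bounds

Fix a strategy. For $\gamma\ge0$ let $\mathbf O_\gamma=\sqrt\gamma\,\mathbf X_r+\mathbf Z_0$, where $\mathbf Z_0$ is standard Gaussian and independent of all else. Define
$$
G(\gamma)=\tfrac1nI(\mathbf X_r;\mathbf O_\gamma),\qquad
\mathrm{mmse}(\gamma)=\tfrac1n\mathrm E\big\|\mathbf X_r-\mathrm E[\mathbf X_r|\mathbf O_\gamma]\big\|^2,\qquad
\nu^2=\tfrac1n\mathrm E\big\|\mathrm E[\mathbf X|\mathbf Y_r]\big\|^2 .
$$
The function $\mathrm{mmse}(\gamma)$ is non-increasing and at most $\min(1,1/\gamma)$. The identity of Guo, Shamai, and Verdú [11], valid for any input vector with finite second moment, states that
$$
G(\gamma)=\tfrac12\int_0^\gamma\mathrm{mmse}(x)\,dx. \tag{3}
$$

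**Lemma 1.** For every destination $j$ and every $\gamma\ge0$,
$$
\tfrac1nI(\mathbf X;\mathbf Y_j)+G(B_j)-G(\gamma)\le\mathsf C(A)+\mathsf C\Big(S_j+B_j\,\mathrm{mmse}(\gamma)+2\nu\sqrt{S_jB_j}\Big). \tag{4}
$$
Furthermore, if $S_j\ge1$ and $I(\mathbf X;\mathbf Y_j)\ge n\mathsf C(S_j)$ for some $j$, then $\nu^2\le2A$.

*Proof:* Giving $\mathbf O_\gamma$ to the destination yields
$$
\begin{aligned}
I(\mathbf X;\mathbf Y_j)&\le I(\mathbf X\mathbf X_r;\mathbf O_\gamma\mathbf Y_j)-I(\mathbf X_r;\mathbf O_\gamma\mathbf Y_j|\mathbf X)\\
&\le nG(\gamma)+h(\mathbf Y_j|\mathbf O_\gamma)-h(\mathbf Z_j)-I(\mathbf X_r;\mathbf Y_j|\mathbf X).
\end{aligned}
$$
Since $\mathbf X-\mathbf Y_r-\mathbf X_r-(\sqrt{B_j}\,\mathbf X_r+\mathbf Z_j)$ is a Markov chain, we have
$$
I(\mathbf X_r;\mathbf Y_j|\mathbf X)=nG(B_j)-I\big(\mathbf X;\sqrt{B_j}\,\mathbf X_r+\mathbf Z_j\big)\ge nG(B_j)-n\mathsf C(A). \tag{5}
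$$
The error $\mathbf D=\mathbf X_r-\mathrm E[\mathbf X_r|\mathbf O_\gamma]$ is a function of $(\mathbf Y_r,\mathbf Z_0)$. Hence
$$
\mathrm E[\mathbf X^T\mathbf D]=\mathrm E\big[\mathrm E[\mathbf X|\mathbf Y_r]^T\mathbf D\big]\le n\nu .
$$
Now (4) follows from $h(\mathbf Y_j|\mathbf O_\gamma)\le h(\sqrt{S_j}\,\mathbf X+\sqrt{B_j}\,\mathbf D+\mathbf Z_j)$ and the Gaussian entropy bound.

For the second claim, giving $\mathbf Y_r$ to the destination yields
$$
\mathsf C(S_j)\le\mathsf C(A)+\mathsf C\big(S_j(1-\nu^2)\big).
$$
This implies $S_j\nu^2\le(1+S_j)A$. ∎

The next lemma shows that a weak relay can help destination $j$ only to the extent that $G(B_j)$ is large.

**Lemma 2.** For $S>0$ and $\epsilon>0$ there is an $A_0>0$, depending only on $S$ and $\epsilon$, with the following property. If $A\le A_0$ and $S_j=S$, then every strategy satisfies
$$
\tfrac1nI(\mathbf X;\mathbf Y_j)\le\mathsf C(S)+\frac{A}{2S}\Big(1-e^{-2G(B_j)}+\epsilon\Big).
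$$

*Proof:* See Appendix A. ∎

For a relay with an orthogonal noiseless link, the corresponding bound, with the link rate in place of $G(B_j)$, follows from [9, Prop. 2]. Appendix A uses an auxiliary variable from [9] and evaluates the resulting bound directly.

### B. Lower Bound

We use QF with the quantization index spread over $m$ superposed layers. Layer $k$ has power $p_k$ and rate $R_k>0$, where $\sum_kp_k\le1$. Write $\pi_k=\sum_{i>k}p_i$ and $R_0=\sum_{k=1}^m R_k$.

**Lemma 3.** Suppose every destination $j$ has an index $k(j)\in\{0,\dots,m\}$ such that
$$
R_k<\mathsf C\Big(\frac{B_jp_k}{1+S_j+B_j\pi_k}\Big)\quad\text{for }1\le k\le k(j), \tag{6}
$$
$$
k(j)=m\quad\text{or}\quad\frac{S_j}{1+B_j\pi_{k(j)}}\ge S+A. \tag{7}
$$
Then $\Gamma\ge(1-e^{-2R_0})/(1+A)$.

*Proof:* Use block transmission as in [2], [3], with independent Gaussian codebooks in each block. The relay quantizes its previous block at rate $R_0$, without binning. The test channel adds Gaussian noise of any variance $N_r>(1+A)/(e^{2R_0}-1)$. The relay splits the index into $m$ parts and sends the sum of the $m$ codewords.

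By (6), destination $j$ can decode and subtract layers $1,\dots,k(j)$ in turn. If $k(j)<m$, then by (7) it can decode the source at any rate below $\mathsf C(S+A)$, treating the other layers as noise. If $k(j)=m$, it has the quantized block and an interference-free observation of the source. It can then decode at any rate below $\mathsf C(S_j+A/(1+N_r))$.

Finally, $1/(1+N_r)$ can approach $(e^{2R_0}-1)/(e^{2R_0}+A)\ge(1-e^{-2R_0})/(1+A)$. The claim follows by the concavity of $\mathsf C$. ∎

### C. Ladder Channels

A *ladder* with parameter $\lambda>1$ is an MRC whose destinations form non-empty tiers $\mathcal T_1,\dots,\mathcal T_K$, where $\mathcal T_K$ has one member. Each destination has a weight $\beta_j>0$, and for $j\in\mathcal T_k$ we set
$$
B_j=\beta_j\lambda^{4k-1},\qquad S_j=\begin{cases}\lambda^3+\lambda^2,&k<K,\\ \lambda^3,&k=K.\end{cases} \tag{8}
$$
Thus $S=\lambda^3$, and for small $A$ only the last destination needs the relay. Let $l_k$ and $u_k$ be the smallest and largest weights in $\mathcal T_k$, and let $u_0=1$. Define
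$$
q_k=\frac{l_k}{u_{k-1}},\qquad\Phi_m=1-\prod_{k=1}^m\frac1{1+q_k}.
$$

**Theorem 1.** Fix $K\ge1$, $M\ge1$, and $\epsilon>0$. For every sufficiently large $\lambda$ there is an $A_0>0$ such that the following holds for all ladders with $K$ tiers, parameter $\lambda$, $A\le A_0$, and weights at least $1/M$.

1. If $0\le m\le K$ and the weights in the first $m$ tiers are at most $M$, then $\Gamma\ge\Phi_m-\epsilon$.
2. If all weights are at most $M$, then $|\Gamma-\Phi_K|\le\epsilon$.

*Proof:* We write $o(1)$ for terms that vanish as $\lambda\to\infty$, uniformly over the ladders considered. The number $A_0$ is chosen after $\lambda$.

Consider Part 1. The case $m=0$ is trivial. Otherwise fix a small $\delta>0$ and apply Lemma 3 with
$$
p_k=\frac{1-\delta}{u_{k-1}\lambda^{4(k-1)}},\qquad R_k=\mathsf C\big((1-2\delta)q_k\big),\qquad k(j)=\min(k,m)\ \text{ for }j\in\mathcal T_k .
$$
For large $\lambda$ and $0\le k\le m$ we have $\pi_k\le(1-\delta/2)/(u_k\lambda^{4k})$. The case $k=0$ gives the power constraint.

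Let $1\le k\le m$. For large $\lambda$, all destinations in tiers $k,\dots,K$ have $B_j\ge l_k\lambda^{4k-1}$. At this value, $B_jp_k=(1-\delta)q_k\lambda^3$ and $B_j\pi_k\le1/\lambda$. The ratio in (6) increases with $B_j$, so it is at least $(1-\delta)q_k(1-o(1))$, and (6) holds.

A destination in tier $k<m$ has $S_j=S(1+1/\lambda)$ and $B_j\pi_k\le(1-\delta/2)/\lambda$. Hence (7) holds for small $A$. Part 1 follows by taking $\delta$ small.

For Part 2 it remains to bound $\Gamma$ from above, and we may assume $\Gamma>0$. By (1), it suffices to consider strategies with $I(\mathbf X;\mathbf Y_j)\ge n\mathsf C(S)$ for all $j$. Lemma 1, applied to the last destination, gives $\nu^2\le2A$. The SNRs are bounded for fixed $\lambda$, so for small $A$ inequality (4) gives
$$
G(B_j)-G(\gamma)\le\mathsf C\Big(\frac{S_j-S+B_j\,\mathrm{mmse}(\gamma)}{1+S}\Big)+\frac1{\lambda^2} \tag{9}
$$
for all $j$ and $\gamma$. Put $\underline B_k=l_k\lambda^{4k-1}$ and $\overline B_k=u_k\lambda^{4k-1}$ for $k\ge1$, and $\overline B_0=0$. We use (9) in two ways.

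First, for $1\le k<K$ take $B_j=\overline B_k$ and $\gamma=\overline B_k/\lambda$. Since $\mathrm{mmse}(\gamma)\le1/\gamma$, we obtain
$$
G(\overline B_k)-G(\overline B_k/\lambda)\le\frac{\lambda^2+\lambda}{2\lambda^3}+\frac1{\lambda^2}=\frac{1+o(1)}{2\lambda}. \tag{10}
$$
By (3), the left side is at least $\frac12(1-1/\lambda)\overline B_k\,\mathrm{mmse}(\overline B_k)$. Therefore
$$
\mathrm{mmse}(\overline B_k)\le\frac{1+o(1)}{u_k\lambda^{4k}}. \tag{11}
$$
The power constraint gives (11) for $k=0$ as well.

Second, for $1\le k\le K$ take $B_j=\underline B_k$ and $\gamma=\overline B_{k-1}$. By (11) we have $B_j\,\mathrm{mmse}(\gamma)\le(1+o(1))q_k\lambda^3$, so that
$$
G(\underline B_k)-G(\overline B_{k-1})\le\mathsf C(q_k)+o(1).
$$
For $\lambda\ge M^2$ we have $\underline B_k\ge\overline B_k/\lambda$, and (10) gives $G(\overline B_k)-G(\underline B_k)=o(1)$ for $k<K$. Summing over the tiers yields
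$$
G(\underline B_K)\le\sum_{k=1}^K\mathsf C(q_k)+o(1).
$$
That is, $1-e^{-2G(\underline B_K)}\le\Phi_K+o(1)$. Now apply Lemma 2 to the last destination, with tolerance $1/\lambda$. Since $\Delta\ge A/(2(1+S+A))$ and $S\to\infty$, we obtain $\Gamma\le\Phi_K+o(1)$. ∎

### D. Subsets of Destinations

**Theorem 2.** For every $N\ge2$ and $0<\epsilon<1/2$ there is an MRC with $N$ destinations and $\Delta=R_{CS}-R_{DT}>0$ such that

1. $C\le R_{DT}+\epsilon\Delta$;
2. deleting any one destination raises the capacity to at least $R_{CS}-\epsilon\Delta$;
3. $\widetilde R_{QF}\ge R_{CS}-\epsilon\Delta$.

Here $R_{DT}$, $R_{CS}$, and $\Delta$ always refer to the full channel.

*Proof:* Take the ladder with $\mathcal T_k=\{k\}$ and $\beta_k=\tau^k$, where $\tau=\epsilon/(2N)$. Choose $\lambda$ large and then $A$ small. Every $q_k$ equals $\tau$, so $\Phi_N\le\epsilon/2$, and Theorem 1 gives Part 1.

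If destination $N$ is deleted, then direct transmission achieves $\mathsf C(S+\lambda^2)\ge R_{CS}$. If destination $k<N$ is deleted, use Lemma 3 with one layer of power $p_1=\frac12(\tau\lambda^4)^{-(k-1)}$. The destinations $j<k$ have $B_jp_1\le1/(2\lambda)$, so they satisfy (7) with $k(j)=0$. The destinations $j>k$ have $B_jp_1\ge\tau^2\lambda^7/2$, so they satisfy (6) with $k(j)=1$ and $R_1=\mathsf C(\lambda)$. This proves Part 2.

In (2), the terms with $j<N$ are at least $R_{CS}$. The term with $j=N$ is at least $R_{DT}+\Delta B_N/(S+B_N+A+1)$ by concavity. Part 3 follows because $B_N/S\to\infty$. ∎

**Corollary 1.** For every $N\ge2$ there are MRCs with $\widetilde R_{QF}>C$. Furthermore, for $N=2$ the capacity need not be monotone or quasi-concave in the single variable $\mathsf{SNR}_{r,1}$.

*Proof:* The first claim follows from Parts 1 and 3. For the second, take the channel above with $N=2$, so that $0<B_1<B_2$ and $\Gamma\le\epsilon$. Consider one layer with $p_1=1/2$ and $R_1=\mathsf C(\lambda)$. If $B_1$ is replaced by $0$, then Lemma 3 applies with $k(1)=0$. If $B_1$ is replaced by $B_2$, then it applies with $k(1)=1$. In both cases $\Gamma\ge1-\epsilon$. ∎

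Thus (2), which [1] lists among the achievable rates, is not a lower bound on the capacity in general. It lets each destination choose its own quantization noise. Corollary 1 shows that no other coding scheme can make up for this. The general QF bound in [1], which has a common quantizer, is unaffected, and so is the quasi-concavity of the expression (2) proved there.

## IV. Capacity as a Function of the Relay Position

As in [1], nodes $i$ and $j$ at positions $\mathbf i$ and $\mathbf j$ have
$$
\mathsf{SNR}_{i,j}=\frac{\xi_{i,j}P_i}{\|\mathbf i-\mathbf j\|^\alpha}. \tag{12}
$$
The powers $P_i$ and the fading gains $\xi_{i,j}$ are positive constants that do not depend on the relay position $\mathbf r$. We fix any exponent $\alpha\ge2$ and any dimension $d\ge1$. The relay may not occupy the position of another node.

### A. Relay in an Arbitrary Compact Set

**Theorem 3.** Let $\Omega\subset\mathbb R^d$ be compact, let $f:\Omega\to[0,1]$ be continuous, and let $\epsilon>0$. There are a source and finitely many destinations in $\mathbb R^d$, powers, fading gains, and a constant $\Delta_0>0$ such that
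$$
\Big|\frac{C(\mathbf r)-R_{DT}}{\Delta_0}-f(\mathbf r)\Big|\le\epsilon
\qquad\text{and}\qquad
\Big|\frac{R_{CS}(\mathbf r)-R_{DT}}{\Delta_0}-1\Big|\le\epsilon
$$
for all $\mathbf r\in\Omega$ other than the destination positions.

*Proof:* We construct a ladder with weights of the form $\beta_j(\mathbf r)=c_j/\|\mathbf r-\mathbf j\|^\alpha$. Such weights are realized in (12) by choosing the $\xi_{r,j}$.

It suffices to make $\Gamma(\mathbf r)$ uniformly close to $f(\mathbf r)$ for all sufficiently small $A$. Indeed, we can then place the source so far away that $A(\mathbf r)$, and hence $\Delta(\mathbf r)$, varies on $\Omega$ by a factor arbitrarily close to one. We choose $\xi_{s,r}$ small, choose the $\xi_{s,j}$ to satisfy (8), and let $\Delta_0$ be any value of $\Delta(\mathbf r)$.

By scaling $f$ slightly, assume $\max f<1$, and put $\varphi=-\log(1-f)$. Fix $\eta>0$ and choose, in this order,

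- an integer $L\ge1$ with $L\eta\ge\max\varphi$;
- $\varrho>0$ such that $\varphi$ differs by at most $\eta$ at points within distance $2\varrho$;
- $h\in(0,\varrho)$ with $L(e^\eta-1)(h/\varrho)^\alpha\le\eta$;
- $\tau>0$ with $L\tau\max\big(1,1/(e^\eta-1)\big)\le\eta$.

For $1\le i\le L$ let $\Omega_i=\{\mathbf r\in\Omega:\varphi(\mathbf r)\le i\eta\}$. By compactness, there is a finite set $\mathcal U_i$, all of whose points are within distance $h$ of $\Omega_i$, such that the open shells $\{\mathbf r:h/2<\|\mathbf r-\mathbf u\|<h\}$, $\mathbf u\in\mathcal U_i$, cover $\Omega_i$. The $\mathcal U_i$ can be taken disjoint.

Call a destination *remote* if it is placed very far from $\Omega$. Its weight can equal any prescribed constant on $\Omega$, up to a factor arbitrarily close to one. We compute with these constants and account for the factor at the end. The ladder has $2L$ tiers:

- $\mathcal T_{2i-1}$ has a remote destination of weight $\tau^i$ and, at each $\mathbf u\in\mathcal U_i$, a destination of weight $\tau^i(\varrho/\|\mathbf r-\mathbf u\|)^\alpha$;
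- $\mathcal T_{2i}$ has one remote destination of weight $\tau^i(e^\eta-1)$.

With the convention $\operatorname{dist}(\mathbf r,\emptyset)=\infty$, we have
$$
\sum_{i=1}^Lq_{2i-1}\le\eta,\qquad q_{2i}=(e^\eta-1)\min\Big(1,\frac{\operatorname{dist}(\mathbf r,\mathcal U_i)}{\varrho}\Big)^{\alpha}. \tag{13}
$$
These relations remain true if the $\mathcal U_i$ are replaced by subsets. Since $\Omega$ is bounded, all weights have a positive lower bound that is independent of $\mathbf r$.

Consider first the upper bound on $\Gamma(\mathbf r)$. For each $i$ with $\mathbf r\in\Omega_i$, keep one $\mathbf u\in\mathcal U_i$ whose shell contains $\mathbf r$. Delete all other destinations that are not remote. This cannot lower the capacity, and it changes neither $S$ nor $\Delta$. The remaining weights have an upper bound that is independent of $\mathbf r$. At most $\varphi(\mathbf r)/\eta$ indices $i$ have $\mathbf r\notin\Omega_i$, so (13) gives, for the reduced ladder,
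$$
\sum_{k=1}^{2L}\log(1+q_k)\le\eta+\varphi(\mathbf r)+L(e^\eta-1)(h/\varrho)^\alpha\le\varphi(\mathbf r)+2\eta. \tag{14}
$$

Consider next the lower bound, with all destinations present. Let $i_0$ be the number of indices $i\ge1$ with $(i+1)\eta<\varphi(\mathbf r)$. For $i\le i_0$ we have $\operatorname{dist}(\mathbf r,\Omega_i)\ge2\varrho$, and thus $\operatorname{dist}(\mathbf r,\mathcal U_i)\ge\varrho$. The weights in the first $2i_0$ tiers are therefore bounded independently of $\mathbf r$, and
$$
\sum_{k=1}^{2i_0}\log(1+q_k)\ge i_0\eta\ge\varphi(\mathbf r)-2\eta. \tag{15}
$$

Place the remote destinations so far away that the sums in (14) and (15) change by at most $\eta$. Apply Part 2 of Theorem 1 to the reduced ladder, and Part 1 with $m=2i_0$ to the full ladder, both with tolerance $\eta$. One choice of $M$, $\lambda$, and $A_0$ serves all $\mathbf r$. Since $1-e^{-x}$ is increasing and 1-Lipschitz for $x\ge0$, we obtain $|\Gamma(\mathbf r)-f(\mathbf r)|\le4\eta$. ∎

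**Corollary 2.** For any disjoint non-empty compact sets $\mathcal K_0,\mathcal K_1\subset\mathbb R^d$ there is an MRC with $\sup_{\mathcal K_0}C<\inf_{\mathcal K_1}C$, node positions being excluded. In particular, a superlevel set of $C(\mathbf r)$ can have arbitrarily many connected components.

*Proof:* Apply Theorem 3 with $f=0$ on $\mathcal K_0$, $f=1$ on $\mathcal K_1$, and $\epsilon=1/3$. For the last claim, let $\mathcal K_1$ be a union of small, well-separated balls, and let $\mathcal K_0$ be a union of spheres that each enclose one of them. ∎

### B. Relay in a Hyperplane

In Theorem 3 the rate scale $\Delta_0$ depends on $f$ and $\epsilon$, and the fading gains vary widely. Suppose now that the relay moves in a hyperplane, e.g., at a fixed altitude. Then one rate scale serves all functions and all accuracies, and all but three fading gains can equal one. We need a continuity property that is uniform in the number of destinations.

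**Lemma 4.**

1. Suppose two MRCs have the same $A$, and their sets of pairs $(\sqrt{S_j},\sqrt{B_j})$ are within Hausdorff distance $\delta$ in the $\ell_1$ norm. Then their capacities differ by at most $2\delta+\delta^2$.
2. Multiplying $A$ and all $S_j$ by $\kappa\ge1$ multiplies the capacity by a factor between $1$ and $\kappa$.

*Proof:* See Appendix B. ∎

**Theorem 4.** For every $0<\epsilon<1/2$ there are $S,A>0$ such that the interval
$$
\mathcal I=[\mathsf C(S)+\epsilon\Delta,\ \mathsf C(S+A)-\epsilon\Delta]
$$
has the following property. Let $\Omega$ be a compact subset of a hyperplane in $\mathbb R^{d+1}$, let $f:\Omega\to\mathcal I$ be continuous, and let $\eta>0$. Then there is an MRC in $\mathbb R^{d+1}$ with finitely many destinations such that
$$
|C(\mathbf r)-f(\mathbf r)|\le\eta\qquad\text{for all }\mathbf r\in\Omega .
$$
All its fading gains equal one, except $\xi_{s,r}$ and the two gains into one destination.

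*Proof:* Take the channel of Theorem 2 with $N=2$. Its SNRs are $A$, $S_1$, $B_1$, $S_2=S$, and $B_2$. For a finite non-empty set $\mathcal B\subset[0,\infty)$, replace destination 1 by one destination with SNRs $(S_1,b^2)$ for each $b\in\mathcal B$. Let $\Psi(\mathcal B)$ be the resulting capacity. By Lemma 4, $\Psi$ extends continuously to non-empty compact sets. The extension is non-increasing under inclusion.

The function $\psi(\ell)=\Psi([0,\ell])$ is thus continuous and non-increasing. The proof of Corollary 1 gives $\psi(0)\ge\max\mathcal I$, and Theorem 2 gives $\psi(\sqrt{B_1})\le\min\mathcal I$. On $[0,\sqrt{B_1}]$, the function $\psi(\ell)-\eta\ell/(2\sqrt{B_1})$ is strictly decreasing and its range contains $\mathcal I$. Composing its inverse with $f$ gives a continuous $\ell(\mathbf r)\ge0$ with
$$
|\psi(\ell(\mathbf r))-f(\mathbf r)|\le\eta/2. \tag{16}
$$

We next place destinations whose amplitudes $\sqrt{B_j(\mathbf r)}$ nearly fill $[0,\ell(\mathbf r)]$. Fix $\delta>0$. Choose $\varrho>0$ such that $\ell$ differs by at most $\delta$ at points within distance $\varrho$, and set $P_r=\delta^2\varrho^\alpha$. Let $\mathcal U\subset\Omega$ be finite. For each $\mathbf u\in\mathcal U$ and each $y\in\{\delta,2\delta,\dots\}$ with $y\le\ell(\mathbf u)+\delta$, place a destination with unit fading gains at height $(P_r/y^2)^{1/\alpha}$ above $\mathbf u$.

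The amplitude of this destination is at most $y$, with equality at $\mathbf r=\mathbf u$. It is at most $\delta$ when $\|\mathbf r-\mathbf u\|>\varrho$. Hence all amplitudes are at most $\ell(\mathbf r)+2\delta$.

Only finitely many heights occur, and they do not depend on $\mathcal U$. So if $\mathcal U$ is dense enough, every $\mathbf r\in\Omega$ has a $\mathbf u\in\mathcal U$ within distance $\varrho$ whose destinations have amplitudes within $\delta$ of their values $y$. The largest such $y$ exceeds $\ell(\mathbf r)-\delta$. The set of all amplitudes is therefore within Hausdorff distance $2\delta$ of $[0,\ell(\mathbf r)]$.

Finally, place destination 2 far from $\Omega$ and choose $\xi_{r,2}$ so that its relay SNR is nearly $B_2$ on $\Omega$. Place the source far from all other nodes and from $\Omega$. Choose $P_s$ so that the destinations above $\mathcal U$ have direct SNRs nearly $S_1$. Choose $\xi_{s,2}$ and $\xi_{s,r}$ so that the two remaining SNRs are nearly $S$ and $A$. These approximations can be made uniformly as close as desired.

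Use Part 2 of Lemma 4 to restore the exact value of $A$, and then use Part 1. For small $\delta$ we obtain $|C(\mathbf r)-\psi(\ell(\mathbf r))|\le\eta/2$. Together with (16), this proves the theorem. ∎

No interval with this property can be longer than half a bit. Indeed, $\max(R_{DT},R_{DF}(\mathbf r))$ is quasi-concave by [1, Thm. 5], and it is within half a bit of $R_{CS}(\mathbf r)$ because $S+A\le2\max(S,A)$.

## V. Conclusions

The quasi-concavity of the DF rate in the relay position does not extend to the capacity of Gaussian MRCs. With suitable destinations and fading gains, the capacity approximates any continuous function on a compact set after rescaling (Theorem 3). On a hyperplane it does so without rescaling, within a fixed interval of rates (Theorem 4). Furthermore, no bounded number of destinations determines the capacity (Theorem 2).

Our examples have a weak source-relay link, so their rate differences are small in absolute terms. We have not determined the longest interval in Theorem 4, nor whether universality persists when all fading gains are equal.

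## Appendix

### A. Proof of Lemma 2

We drop the index $j$. Put $a=\sqrt A$, $c=1+1/S$, and $\theta=1-e^{-2G(B)}$. For scalar random variables, $\|\cdot\|$ denotes the $L^2$ norm.

*1) Reduction to one letter.* Following [9], let $U_k=(Y_r^{k-1},Y_{k+1}^n)$. A telescoping sum gives
$$
I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Y_r)=\sum_{k=1}^n\big[I(\mathbf X;Y_k|U_k)-I(\mathbf X;Y_{r,k}|U_k)\big].
$$
The symbol $X_{r,k}$ is a function of $U_k$, and $Z_k$ is independent of $(\mathbf X,U_k,Z_{r,k})$. The first term in the bracket thus equals $I(X_k;\sqrt SX_k+Z_k|U_k)$. The subtracted term is at least $I(X_k;Y_{r,k}|U_k)$.

Since $Z_{r,k}$ is independent of $(\mathbf X,Y_r^{k-1})$, we also have
$$
\sum_kI(Z_{r,k};U_k)\le\sum_kI(Y_{r,k};\mathbf Y|\mathbf X,Y_r^{k-1})=I(\mathbf Y_r;\mathbf Y|\mathbf X)=I(\mathbf X_r;\mathbf Y|\mathbf X)\le nG(B),
$$
where the last step uses the equality in (5).

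Let $Q$ be an independent uniform time index and $U=(Q,U_Q)$. Let $X,Y_r,Z_r,Z$ be the symbols at time $Q$, and put $V=\sqrt SX+Z$. Then $\|X\|\le1$, $Z_r$ is independent of $X$, and $Z$ is independent of $(X,Z_r,U)$. Moreover $I(Z_r;U)\le G(B)$, so the Gaussian entropy bound gives
$$
\|\mathrm E[Z_r|U]\|^2\le\theta. \tag{17}
$$
Define the non-negative numbers $D=\mathsf C(S)-I(X;V|U)$ and $J=I(X;Y_r|U)$. Since $I(\mathbf X;\mathbf Y_r)\le nA/2$, we have shown that
$$
\tfrac1nI(\mathbf X;\mathbf Y)\le\mathsf C(S)+\tfrac A2-D-J .
$$
If the lemma is false, there is therefore a sequence of such variables with $A\to0$ and
$$
D+J<\frac A2\Big(1-\frac{\theta+\epsilon}S\Big). \tag{18}
$$
In particular $D+J\le A/2$. All limits below are along this sequence, on which $\theta\in[0,1]$ may vary.

*2) Moments of $X$.* Let $v=\mathrm E[V^2|U]/(1+S)$, so that $\mathrm Ev\le1$. The Gaussian entropy bound gives
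$$
2D\ge-\mathrm E\log v\ge\mathrm E[v-1-\log v].
$$
Hence $v\to1$ in probability. Since $\mathrm E|v-1|\le2\mathrm E(1-v)^+$, the convergence also holds in $L^1$. Therefore
$$
\mathrm E[X^2|U]\to1\quad\text{in }L^1. \tag{19}
$$
The relative entropy of $V$ with respect to $\mathcal N(0,1+S)$ is at most $D$. So $V$ converges in distribution to this Gaussian law, and its second moment converges by (19). It follows that $V^2$ is uniformly integrable along the sequence, and so is $X^2\le2(V^2+Z^2)/S$.

For $U'=U$ or $U'=(U,Y_r)$ we have
$$
I(X;V|U')\le\mathsf C\big(S-S\|\mathrm E[X|U']\|^2\big)\le\mathsf C(S)-\frac{\|\mathrm E[X|U']\|^2}{2c}.
$$
Since $I(X;V|UY_r)\ge I(X;V|U)-J$, this gives
$$
\|\mathrm E[X|U]\|^2\le2cD,\qquad\|\mathrm E[X|UY_r]\|^2\le2c(D+J)\le cA. \tag{20}
$$

*3) Splitting the correlation of $X$ and $Y_r$.* Fix $L>0$. Let $[y]_L$ denote $y$ clipped to $[-L,L]$, and put $\delta_L=\|Z_r-[Z_r]_L\|$. Write $Y_r=\mu+\chi+\zeta$, where
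$$
\mu=\mathrm E[Y_r|U],\qquad\chi=[Y_r]_L-\mathrm E\big[[Y_r]_L\,\big|\,U\big].
$$
Let $t=\|\mu\|^2$. By (17) we have $t\le\theta+o(1)$. Clipping does not increase conditional variance, and $y-[y]_L$ is 1-Lipschitz. Hence
$$
\|\chi\|^2\le1+A-t,\qquad\|\zeta\|\le\|Y_r-[Y_r]_L\|\le\delta_L+a .
$$
The variable $\mu$ is a function of $U$, and $\zeta$ is a function of $(U,Y_r)$. So (20) gives
$$
a\,\mathrm E[X\mu]\le\sqrt{2cDAt}\le D+\tfrac A2ct,\qquad a\,\mathrm E[X\zeta]\le A\sqrt c\,(\delta_L+a). \tag{21}
$$

For the remaining term, let $\sigma_u^2=\mathrm E[\chi^2|U=u]\le L^2$ and $\Lambda_u(x)=\log\mathrm E[e^{x\chi}|U=u]$. The number $J$ is the average relative entropy of $P_{Y_r|XU}$ with respect to $P_{Y_r|U}$. The Donsker–Varadhan inequality thus gives
$$
a\,\mathrm E[X\chi]\le J+\mathrm E\,\Lambda_U(aX).
$$
Given $U$, the variable $\chi$ has mean zero and lies in an interval of length $2L$. Taylor's theorem and Hoeffding's lemma give, respectively,
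$$
\Lambda_u(x)\le\tfrac12\sigma_u^2x^2e^{2L|x|},\qquad\Lambda_u(x)\le\tfrac12L^2x^2 .
$$
Use the first bound when $X^2\le1/a$ and the second otherwise. We obtain
$$
\mathrm E\,\Lambda_U(aX)\le\frac A2\Big(e^{2L\sqrt a}\,\mathrm E[X^2\sigma_U^2]+L^2\,\mathrm E\big[X^2\,1\{X^2>1/a\}\big]\Big).
$$
By (19), $\mathrm E[X^2\sigma_U^2]=\|\chi\|^2+o(1)$. The last expectation vanishes by uniform integrability. Hence
$$
a\,\mathrm E[X\chi]\le J+\tfrac A2\big(1-t+o(1)\big). \tag{22}
$$

The three left sides in (21) and (22) sum to $a\,\mathrm E[XY_r]=A\,\mathrm E[X^2]=A(1-o(1))$. Using $c-1=1/S$ and $t\le\theta+o(1)$, we find that
$$
D+J\ge\frac A2\Big(1-\frac\theta S-2\sqrt c\,\delta_L-o(1)\Big).
$$
This contradicts (18) if $L$ is so large that $2\sqrt c\,\delta_L<\epsilon/S$. ∎

### B. Proof of Lemma 4

Let $\mathbf F$ and $\mathbf H$ have finite second moments, with $\mathrm E\|\mathbf H\|^2\le n\delta^2$ and $\delta>0$. Let $\mathbf Z=\mathbf Z'+\mathbf Z''$, where $\mathbf Z'$ and $\mathbf Z''$ are white Gaussian with variances $1/(1+\delta)$ and $\delta/(1+\delta)$, independent of each other and of $(\mathbf F,\mathbf H)$. Then
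$$
\begin{aligned}
h(\mathbf F+\mathbf H+\mathbf Z)-h(\mathbf Z)&\le I(\mathbf F;\mathbf F+\mathbf Z')+I(\mathbf H;\mathbf H+\mathbf Z'')\\
&\le h(\mathbf F+\mathbf Z)-h(\mathbf Z')+n\mathsf C\big(\delta(1+\delta)\big).
\end{aligned}
$$
Since $h(\mathbf Z)-h(\mathbf Z')=n\mathsf C(\delta)$, adding $\mathbf H$ raises $h(\mathbf F+\mathbf Z)$ by at most $n(\delta+\delta^2/2)$. By symmetry, it lowers it by at most the same amount. The argument also applies to entropies conditioned on $\mathbf X$, where $(\mathbf X,\mathbf F,\mathbf H)$ is independent of the noises.

Now fix a strategy. Changing $(\sqrt{S_j},\sqrt{B_j})$ by at most $\delta$ in the $\ell_1$ norm adds such an $\mathbf H$ to $\mathbf Y_j$. Hence $I(\mathbf X;\mathbf Y_j)=h(\mathbf Y_j)-h(\mathbf Y_j|\mathbf X)$ changes by at most $n(2\delta+\delta^2)$. Part 1 follows from (1).

The scaling in Part 2 amounts to multiplying the source power by $\kappa$, which cannot lower the capacity. Conversely, a code for the larger power can be used a fraction $1/\kappa$ of the time under the original constraint. ∎

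## References

[1] M. Thakur and G. Kramer, "Quasi-concavity for Gaussian multicast relay channels," arXiv:1506.02703.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] G. Kramer, M. Gastpar, and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] M. Thakur, N. Fawaz, and M. Médard, "On the geometry of wireless network multicast in 2-D," arXiv:1106.0027.

[5] D. Gündüz, O. Simeone, A. J. Goldsmith, H. V. Poor, and S. Shamai, "Multiple multicasts with the help of a relay," arXiv:0902.3178.

[6] A. Behboodi and P. Piantanida, "Cooperative strategies for simultaneous and broadcast relay channels," arXiv:1103.5133.

[7] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] X. Wu, L. P. Barnes, and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," arXiv:1701.02043.

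[9] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[10] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] B. Bandemer and A. El Gamal, "Communication with disturbance constraints," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] R. Bustin and S. Shamai, "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
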